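\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\G}{G^{r}_{n,p}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof that recursive Markov random graphs\\
have large independent sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive Markov random graph $\G$ is a variant of $G_{n,p}$ in which a
Markov chain generates the edges from each vertex to its predecessors. Gupte and
Zhu proved that, for fixed $p\in(0,1]$, $r\in(0,1)$ and $\epsilon>0$, it has
w.h.p.\ an independent set of size at least
$\frac{1-r}{2+\epsilon}\frac{n}{\log n}$. We prove this directly from the
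definition with one application of Markov's inequality: the most recent vertices
span few edges, so it suffices to delete an endpoint of each. The proof needs no
variance or correlation estimate, no independence, and no Tur\'an bound. For the
same parameters, a second short argument that does use the independence of the
chains improves the bound to $(1-r)n/5$ w.h.p. This answers a question of Gupte
and Zhu in the negative. We also give a short proof of their concentration
theorem for the average degree.

\medskip
\noindent\textbf{Keywords.} Independent sets, Random graphs with dependent
edges, Deletion method

\noindent\textbf{AMS 2020 subject classification.} 05C80, 05C69, 60J10
\end{abstract}

\section{Introduction}\label{sec:intro}

A set of vertices in a graph $G$ is independent if it spans no edge, and the
stability number $\alpha(G)$ is the size of a largest such set. For the
Erd\H{o}s--R\'enyi--Gilbert graph $G_{n,p}$, this number has order $\log n$ when
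$p\in(0,1)$ is fixed \cite{BE76} and order $n$ when $np$ is fixed \cite{Fri90}.
Independent sets have also been studied in graphs that grow one vertex at a
time. For example, a greedy algorithm finds independent sets of linear size in
uniform and preferential attachment graphs with a fixed number of edges per new
vertex \cite{AFP}.

Gupte and Zhu \cite{GZ} introduced a growing random graph with explicit
dependence between edges. Each new vertex scans its predecessors in order, and
linking to one of them makes a link to the next one less likely.

\begin{definition}[{\cite[Definition~1 and \S3]{GZ}}]\label{def:graph}
Let $p\in(0,1]$ and $r\in(0,1)$. The \emph{recursive Markov random graph} $\G$
has vertices $v_1,\dots,v_n$. For $j<i$, let $X^i_j$ be the indicator of the
edge $(v_j,v_i)$, and call $(X^i_1,\dots,X^i_{i-1})$ the \emph{row} of $v_i$.
The rows are generated independently. Each is a Markov chain with
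$\Prob{X^i_1=1}=p$ and transition probabilities
\begin{align*}
\Prob{X^i_{j+1}=1\mid X^i_j=0}&=\Prob{X^i_j=1},\\
\Prob{X^i_{j+1}=1\mid X^i_j=1}&=r\,\Prob{X^i_j=1},\qquad 1\le j\le i-2.
\end{align*}
\end{definition}

The boundary value $r=1$ would give $G_{n,p}$. It is excluded here, as it is
from the results of \cite{GZ}. The main theorem of that paper is a lower bound
of order $n/\log n$ on $\alpha(\G)$, and our purpose is to give it a short
proof.

\paragraph{Outline.}
Section~\ref{sec:results} states the results and compares the argument with the
earlier one. The whole proof of the main theorem consists of
Sections~\ref{sec:prelim} and~\ref{sec:main}. Sections~\ref{sec:linear}
and~\ref{sec:degree} prove two complements that it does not use.

\paragraph{Notation.}
Logarithms are natural, $d(G)$ is the average degree of $G$, and w.h.p.\ means
with probability tending to $1$ as $n\to\infty$ with $p$ and $r$ fixed. As in
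\cite{GZ}, we write
\[
\gamma:=1-r.
\]

\section{Summary of Results}\label{sec:results}

All statements are for $p\in(0,1]$ and $r\in(0,1)$. The first is the main
theorem of Gupte and Zhu \cite[Theorem~2.1]{GZ}, with an explicit bound on the
failure probability.

\begin{theorem}\label{thm:main}
For all $n\ge1$ and $x>0$, we have $\Prob{\alpha(\G)\le x\gamma n}\le 4x$. In
particular, for every $\epsilon>0$ and $n\ge2$, the inequality
\[
\alpha(\G)\ge\frac{\gamma}{2+\epsilon}\,\frac{n}{\log n}
\]
holds with probability at least $1-2/\log n$, and hence w.h.p.
\end{theorem}

Only the probabilities of single edges enter its proof. If we also use the
independence of the rows, the logarithm can be removed.

\begin{theorem}\label{thm:linear}
For all $n\ge1$, we have $\Prob{\alpha(\G)\le\gamma n/5}\le 50/(\gamma n)$.
\end{theorem}

Thus $\alpha(\G)=\Theta(n)$ w.h.p. Question~1 of \cite{GZ} asks whether
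$\alpha(\G)=\Theta(f(n))$ w.h.p.\ for some $f$ that is both $\Omega(n/\log n)$
and $o(n)$, and so its answer is no.

The original proof of the main theorem passes through the next result. We do
not need it, but it too has a short proof.

\begin{theorem}[{\cite[Theorem~2.2]{GZ}}]\label{thm:degree}
For fixed $p$ and $r$, the ratio $d(\G)/\log n$ converges in probability to
$2/\gamma$.
\end{theorem}

\subsection{Discussion}

The only earlier proof of the $n/\log n$ bound that we know is the one in
\cite{GZ}. It applies Tur\'an's inequality $\alpha(G)\ge n/(1+d(G))$ to the
entire graph. Reaching the constant $\gamma/(2+\epsilon)$ in this way requires an
asymptotically sharp bound on $d(\G)$ that holds w.h.p. That bound is obtained
there from two-sided estimates for the edge probabilities and their partial
sums, followed by a second moment analysis of the dependent variables within a
row \cite[\S\S4, 5, 9, 10]{GZ}.

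Our observation is that the logarithm in the average degree is caused by the
early vertices, which an independent set is free to avoid. Among the later half
of the vertices, every edge has probability at most $2/(\gamma n)$. This leaves
a factor of $\log n$ to spare, so Markov's inequality is enough and no
concentration result is required.

The remaining ingredients are known. Deleting one endpoint of each edge is the
textbook alteration method \cite[Chapter~3]{AS}. Keeping the vertices that have
no earlier neighbour, as we do for Theorem~\ref{thm:linear}, is the rule in the
probabilistic proof of the Caro--Wei bound \cite{AS}. The recursion and the
bound in Lemma~\ref{lem:edge} appear in \cite[Lemmas~3.1 and~6.1]{GZ}. We
derive the recursion in the same way and then pass to reciprocals. This is a
standard device for the iteration $y\mapsto y(1-y)$, whose asymptotics were
Problem~A3 of the 1966 Putnam Competition.

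We do not revisit the upper bound on $\alpha(\G)$ or the analysis of greedy
algorithms in \cite{GZ}. With the order of growth settled, it remains to find
the constant.

\begin{question}
Does $\alpha(\G)/n$ converge in probability for fixed $p$ and $r$, and if so,
to what value?
\end{question}

\section{Preliminaries on $\G$}\label{sec:prelim}

\begin{lemma}\label{lem:edge}
For $j<i$, the probability $p_j:=\Prob{X^i_j=1}$ does not depend on $i$ or $n$,
and $p_j\le 1/(\gamma j)$. In particular, two vertices with indices at least
$n/2$ are adjacent with probability at most $2/(\gamma n)$.
\end{lemma}

\begin{proof}
In every row, $p_1=p$, and conditioning on $X^i_j$ gives
\[
p_{j+1}=(1-p_j)\,p_j+p_j\cdot rp_j=p_j(1-\gamma p_j).
\]
These equations involve neither $i$ nor $n$, and they keep $p_j$ in $(0,1]$
because $0<\gamma<1$. Taking reciprocals,
\begin{equation}\label{eq:recip}
\frac1{p_{j+1}}-\frac1{p_j}=\frac{\gamma}{1-\gamma p_j}\ge\gamma .
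\end{equation}
Since $1/p_1\ge1>\gamma$, it follows that $1/p_j\ge\gamma j$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The main theorem}\label{sec:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $k=\lfloor x\gamma n\rfloor$. We may assume that $x<1/4$ and $k\ge1$, since
otherwise the first assertion is trivial. Let $M$ be the number of edges spanned
by the last $2k$ vertices. Their indices exceed $n/2$, so Lemma~\ref{lem:edge}
gives
\[
\E M\le\binom{2k}{2}\frac{2}{\gamma n}\le\frac{4k^2}{\gamma n}\le 4xk .
\]
Deleting one endpoint of each of these $M$ edges from the last $2k$ vertices
leaves an independent set, so $\alpha(\G)\ge 2k-M$. By Markov's inequality,
\[
\Prob{\alpha(\G)\le x\gamma n}=\Prob{\alpha(\G)\le k}
\le\Prob{M\ge k}\le\frac{\E M}{k}\le4x .
\]
For the second assertion, take $x=1/((2+\epsilon)\log n)$.
\end{proof}

\subsection{A linear bound}\label{sec:linear}

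\begin{proof}[\textbf{Proof of Theorem~\ref{thm:linear}}]
Put $m=\lfloor\gamma n/2\rfloor$. The claim is trivial if $m=0$, so let $m\ge1$,
and let $w_1,\dots,w_m$ be the last $m$ vertices in order. By
Lemma~\ref{lem:edge}, any two of them are adjacent with probability at most
$2/(\gamma n)\le1/m$. Let $I$ be the set of those $w_t$ that have no neighbour
among $w_1,\dots,w_{t-1}$. Then $I$ is an independent set, and the union bound
gives
\[
\E|I|\ge\sum_{t=1}^{m}\Bigl(1-\frac{t-1}{m}\Bigr)=\frac{m+1}{2}
\ge\frac{\gamma n}{4}.
\]
The event $\{w_t\in I\}$ is determined by the row of $w_t$. Hence $|I|$ is a sum
of $m$ independent indicators, and $\Var|I|\le m/4\le\gamma n/8$. By Chebyshev's
inequality,
\[
\Prob{\alpha(\G)\le\frac{\gamma n}{5}}\le\Prob{|I|\le\frac{\gamma n}{5}}
\le\frac{\gamma n/8}{(\gamma n/20)^2}=\frac{50}{\gamma n}.\qedhere
\]
\end{proof}

\section{Vertex Degrees}\label{sec:degree}

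The dependence within a row can also be ignored for the average degree, because
the trivial bound of $n$ on a row sum already controls the variance.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:degree}}]
Let $S_i=\sum_{j<i}X^i_j$, so that $d(\G)=\frac2n\sum_{i=1}^nS_i$.
Lemma~\ref{lem:edge} shows that $p_j\to0$. The increments in \eqref{eq:recip}
therefore tend to $\gamma$, and summing them gives $1/p_j\sim\gamma j$. Hence
$\E S_i=\sum_{j<i}p_j\sim(\log i)/\gamma$ as $i\to\infty$, and
\[
\E\,d(\G)\sim\frac{2}{\gamma n}\sum_{i=1}^n\log i\sim\frac2\gamma\log n .
\]
The $S_i$ are independent and satisfy $S_i^2\le nS_i$, so
\[
\Var d(\G)\le\frac4{n^2}\sum_{i=1}^n\E\bigl[S_i^2\bigr]
\le\frac4n\sum_{i=1}^n\E S_i=2\,\E\,d(\G)=O(\log n).
\]
Thus the mean of $d(\G)/\log n$ tends to $2/\gamma$ and its variance tends to
$0$. The theorem follows from Chebyshev's inequality.
\end{proof}

\begin{thebibliography}{9}

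\bibitem{AFP}
H.~Acan, A.~Frieze and B.~Pittel.
Giant descendant trees, matchings and independent sets in the age-biased
attachment graphs. arXiv:1908.02407, 2019.

\bibitem{AS}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}, 4th edition. Wiley, 2016.

\bibitem{BE76}
B.~Bollob\'as and P.~Erd\H{o}s.
Cliques in random graphs.
\emph{Math. Proc. Cambridge Philos. Soc.} 80 (1976), 419--427.

\bibitem{Fri90}
A.~M. Frieze.
On the independence number of random graphs.
\emph{Discrete Math.} 81 (1990), 171--175.

\bibitem{GZ}
A.~Gupte and Y.~Zhu.
Large independent sets in recursive Markov random graphs.
arXiv:2207.04514, 2022. Numbering refers to the revision of April 2024.

\end{thebibliography}

\end{document}
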